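# Adaptive Wavelet Methods for Operator Equations – A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Dahmen and DeVore proved that an elliptic operator equation can be solved adaptively at the rate $N^{-s}$ of best $N$-term wavelet approximation, with $O(N)$ arithmetic operations and $O(N\log N)$ comparisons. Their theorem assumes that $s$ lies below the compressibility order of the stiffness matrix, that matrix entries have unit cost, and that best approximations of the data are supplied. We give a short, self-contained proof under these assumptions by constructing a different scheme with the same guarantees. The scheme approximates the residual by applying compressed matrices to the increments of its own iterates. Its analysis consists of one induction and one summation. The stiffness matrix must be an isomorphism of $\ell_2$ with known bounds, but need not be symmetric or definite.

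**AMS subject classification:** 41A25, 41A46, 65F10, 65N12, 65T60.

**Key Words:** Operator equations, compressible matrices, best $N$-term approximation, coarsening, convergence rates, computational complexity.

## 1 Introduction

### 1.1 Background

In a properly scaled wavelet basis, an elliptic equation becomes a well conditioned infinite system $\mathbf{Au}=\mathbf f$ in $\ell_2$. Suppose that $\mathbf u$ can be approximated with error $O(N^{-s})$ by vectors with $N$ nonzero entries. One would then like to reach accuracy $\epsilon$ with $O(\epsilon^{-1/s})$ entries and as many operations, knowing neither $s$ nor the location of the large entries. That this is possible is the main result of Cohen, Dahmen and DeVore [3, Theorem 7.6].

### 1.2 Earlier proofs

The construction in [3] enlarges index sets according to approximate residuals, solves Galerkin systems inexactly, and periodically discards small coefficients. The same authors later dispensed with the Galerkin systems [4], alternating a fixed number of perturbed Richardson steps with a coarsening step. This gives the simplest earlier proof known to us. A complete account is in Stevenson's survey [6]. Gantumur, Harbrecht and Stevenson [5] went the other way, keeping the Galerkin systems and removing the coarsening.

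All these proofs rest on the adaptive matrix/vector multiplication of [3]. That routine splits a vector into layers according to the size of its entries, and selects a compressed matrix for each layer so as to meet a tolerance. Its cost depends on a weak $\ell_\tau$ quasi-norm of the input. Besides constructing and analyzing the routine, one must therefore prove that this quasi-norm stays bounded throughout the computation. For the Richardson scheme, this means estimating it for the data, after each multiplication, and after each coarsening.

### 1.3 The objectives

Our purpose is to remove that routine together with all of these estimates. An optimal scheme has already computed sparse approximations $\mathbf u_0=0,\mathbf u_1,\dots,\mathbf u_n$ at all coarser accuracies. Their increments split $\mathbf u_n$ into pieces whose norms and support sizes are known by induction. Old increments are large but short, and recent ones are long but small. We can thus approximate $\mathbf{Au}_n$ by

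$$
\mathbf B_0(\mathbf u_n-\mathbf u_{n-1})+\mathbf B_1(\mathbf u_{n-1}-\mathbf u_{n-2})+\dots+\mathbf B_{n-1}(\mathbf u_1-\mathbf u_0), \tag{1.1}
$$

where the $\mathbf B_j$ are increasingly accurate compressions of $\mathbf A$, *fixed in advance*. One correction with a fixed sparse approximate inverse, followed by one coarsening, then halves the error bound. Only $\ell_2$ norms and support sizes of computed vectors have to be estimated.

As in [4, 5], the choice of scheme is part of the proof. We establish the guarantees of [3, Theorem 7.6], over its full range of $s$, for the scheme of §4. We make no claim about the iterates of the particular Algorithm III of [3].

Several ideas are borrowed. The sum (1.1) is modeled on [3, (3.24)], where best $2^j$-term approximations of the input stand in place of our iterates. Coarsening with a tolerance larger than the current error also comes from [3], and the comparison argument that bounds the resulting support is standard; see [2, Theorem 4.9.1] and [6, Proposition 3.2]. Defect correction with a fixed sparse matrix occurs in the Galerkin solver of [5]. Truncated inverses are used to force a strong error reduction in [1], and normal equations are used for nonsymmetric problems in [4]. What appears to be new is the use of the iterates in (1.1), and the proof that results.

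### 1.4 Organization of the paper

In §2 we state the assumptions. In §3 we prepare the three ingredients of the scheme. In §4 we describe the scheme and prove the main result. The proof uses no result from the papers cited above.

## 2 The Setting

### 2.1 The discrete problem

Let $\nabla$ be a countably infinite index set. We write $\|\cdot\|$ for the norm of the real space $\ell_2(\nabla)$ and for the associated operator norm. The number of nonzero entries of $\mathbf v$ is $\#\mathbf v$. We consider

$$
\mathbf{Au}=\mathbf f,\qquad \mathbf f\in\ell_2(\nabla). \tag{2.1}
$$

**Assumption A:** *The matrix $\mathbf A$ is an isomorphism of $\ell_2(\nabla)$, and constants $0<c_1\le c_2$ are known such that*

$$
c_1\|\mathbf v\|\le\|\mathbf{Av}\|\le c_2\|\mathbf v\|,\qquad \mathbf v\in\ell_2(\nabla). \tag{2.2}
$$

Such systems arise from equations $Au=f$, where $A$ is an isomorphism from a Hilbert space $H$ onto its dual. Suppose that the scaled wavelets $\psi_\lambda$ form a Riesz basis of $H$, so that

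$$
c_\Psi\|\mathbf v\|\le\Big\|\sum_{\lambda\in\nabla}v_\lambda\psi_\lambda\Big\|_H\le C_\Psi\|\mathbf v\|. \tag{2.3}
$$

Then $\mathbf A:=(\langle A\psi_\mu,\psi_\lambda\rangle)_{\lambda,\mu}$ is an isomorphism, and the coefficients of $u$ solve (2.1) with $\mathbf f:=(\langle f,\psi_\lambda\rangle)_\lambda$. For symmetric elliptic $A$, the norm of $H$ may be taken to be the energy norm.

### 2.2 N-term approximation

For $\mathbf v\in\ell_2(\nabla)$ and $\eta>0$, let

$$
\sigma_N(\mathbf v):=\min_{\#\mathbf z\le N}\|\mathbf v-\mathbf z\|,\qquad
\mathcal N(\mathbf v,\eta):=\min\{\#\mathbf z:\|\mathbf v-\mathbf z\|\le\eta\}.
$$

Both minima are attained by keeping the entries of $\mathbf v$ of largest modulus. The class $\mathcal A^s$, $s>0$, consists of the vectors for which

$$
\|\mathbf v\|_{\mathcal A^s}:=\sup_{N\ge0}(N+1)^s\sigma_N(\mathbf v)
$$

is finite. Taking $N=0$ and $N=\lfloor(\|\mathbf v\|_{\mathcal A^s}/\eta)^{1/s}\rfloor$ gives

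$$
\|\mathbf v\|\le\|\mathbf v\|_{\mathcal A^s},\qquad
\mathcal N(\mathbf v,\eta)\le(\|\mathbf v\|_{\mathcal A^s}/\eta)^{1/s}. \tag{2.4}
$$

The hypothesis in [3] is membership in $\ell^w_\tau$, where $1/\tau=s+1/2$. This means that the $n$-th largest modulus of an entry of $\mathbf v$ is at most $|\mathbf v|_{\ell^w_\tau}n^{-1/\tau}$. Since $\sum_{n>N}n^{-2s-1}\le(1+\frac1{2s})(N+1)^{-2s}$, we have

$$
\|\mathbf v\|_{\mathcal A^s}\le\big(1+\tfrac1{2s}\big)^{1/2}|\mathbf v|_{\ell^w_\tau}. \tag{2.5}
$$

It therefore suffices to work with $\mathcal A^s$.

### 2.3 Numerical assumptions

We adopt the three assumptions of [3, §§6.1, 6.3].

**Assumption N1:** *For any $\eta>0$ we are supplied with a vector* **RHS**$[\eta]$*, a restriction of $\mathbf f$ to a smallest possible index set such that $\|\mathbf f-\mathbf{RHS}[\eta]\|\le\eta$. Thus $\#\mathbf{RHS}[\eta]=\mathcal N(\mathbf f,\eta)$.*

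**Assumption N2:** *Matrix entries are available at unit cost each.*

**Assumption N3:** *There are matrices $\mathbf A_k$, $k\ge0$, with at most $C_02^k$ nonzero entries in each row and column, at known positions. Moreover, there are known numbers $a_k$ and an $s^*>0$ such that*

$$
\|\mathbf A-\mathbf A_k\|\le a_k\le C_\sigma2^{-\sigma k},\qquad k\ge0,\quad 0<\sigma<s^*. \tag{2.6}
$$

As in [3], arithmetic is exact and comparisons are counted separately. A finitely supported vector is stored as a list of indices and values. To form a sum or a matrix/vector product, we list all contributions, sort them by index, and add those with equal indices. For $L$ contributions this takes $O(L)$ arithmetic operations and $O(L\log(2+L))$ comparisons.

The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $s$ and on the constants in the assumptions. In particular, $C$ never depends on $\mathbf f$, on $\epsilon$, or on the iteration index.

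## 3 Basic Ingredients

### 3.1 Coarsening

**COARSE** $[\mathbf w,\eta]\to\bar{\mathbf w}$: *Sort the nonzero entries of $\mathbf w$ by modulus. Starting with the smallest, delete as many as possible while keeping the sum of the deleted squares at most $\eta^2$.*

This takes one sort and $O(1+\#\mathbf w)$ arithmetic operations. By construction,

$$
\|\mathbf w-\bar{\mathbf w}\|\le\eta,\qquad \#\bar{\mathbf w}=\mathcal N(\mathbf w,\eta). \tag{3.1}
$$

### 3.2 The compressed matrices

We relabel the matrices $\mathbf A_k$ according to their accuracy. Put $\theta:=c_1/80$ and, for $j\ge0$,

$$
k_j:=\min\{k\ge0:\ a_k\le\theta\,2^{-j-1}(j+1)^{-2}\},\qquad \mathbf B_j:=\mathbf A_{k_j}.
$$

Each row and column of $\mathbf B_j$ has at most $\nu_j:=C_02^{k_j}$ nonzero entries.

**Lemma 3.1** *For every $0<s<s^*$ one has $k_j\lesssim j+1$ and*

$$
\sum_{j\ge0}2^j\|\mathbf A-\mathbf B_j\|\le\theta,\qquad\qquad \sum_{j\ge0}2^{-j/s}\nu_j\lesssim1. \tag{3.2}
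$$

**Proof:** The first sum is at most $\frac\theta2\sum_j(j+1)^{-2}\le\theta$. Fix $\sigma\in(s,s^*)$. By the minimality of $k_j$, either $k_j=0$ or

$$
\theta\,2^{-j-1}(j+1)^{-2}<a_{k_j-1}\le C_\sigma2^{-\sigma(k_j-1)}.
$$

In both cases $2^{k_j}\lesssim 2^{j/\sigma}(j+1)^{2/\sigma}$. The other two claims follow, since $1/\sigma<1/s$. □

### 3.3 A sparse approximate inverse

**Lemma 3.2** *There is an explicit polynomial $\mathbf P$ in $\mathbf B_0$ and $\mathbf B_0^T$, with degree and coefficients depending only on $c_1,c_2$, such that*

$$
\|\mathbf P\|\le2/c_1,\qquad\|\mathbf I-\mathbf{PA}\|\le1/10. \tag{3.3}
$$

*For finitely supported $\mathbf v$ one has $\#(\mathbf{Pv})\lesssim\#\mathbf v$. Computing $\mathbf{Pv}$ takes $\lesssim\#\mathbf v$ arithmetic operations and a bounded number of sorts of lists of length $\lesssim\#\mathbf v$.*

**Proof:** Since $\|\mathbf A-\mathbf B_0\|\le\theta\le c_1/2$, the matrix $\mathbf B_0$ is invertible, with $\|\mathbf B_0^{-1}\|\le2/c_1$ and $\|\mathbf B_0\|\le2c_2$. Hence the symmetric matrix $\mathbf R:=\mathbf I-(2c_2)^{-2}\mathbf B_0^T\mathbf B_0$ has its spectrum in $[0,\rho]$, where $\rho:=1-c_1^2/(16c_2^2)$. Take the least $m$ with $\rho^m\le1/20$ and set

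$$
\mathbf P:=(2c_2)^{-2}\sum_{i=0}^{m-1}\mathbf R^i\mathbf B_0^T=(\mathbf I-\mathbf R^m)\mathbf B_0^{-1}.
$$

Then $\|\mathbf P\|\le2/c_1$ and

$$
\|\mathbf I-\mathbf{PA}\|\le\|\mathbf R^m\|+\|\mathbf P\|\,\|\mathbf B_0-\mathbf A\|\le\tfrac1{20}+\tfrac1{40}<\tfrac1{10}.
$$

Applying $\mathbf P$ takes a fixed number of linear combinations and of multiplications by $\mathbf B_0$ or $\mathbf B_0^T$. Each multiplication produces at most $\nu_0$ contributions per input entry. □

## 4 The Adaptive Algorithm

### 4.1 Description of the algorithm

**SOLVE** $[\epsilon]\to\bar{\mathbf u}(\epsilon)$:

**(i)** *Set $\mathbf u_0:=0$, $\ \epsilon_0:=\epsilon+c_1^{-1}\|\mathbf{RHS}[c_1\epsilon]\|$, and write $\epsilon_n:=2^{-n}\epsilon_0$.*

**(ii)** *For $n=0,1,\dots$, as long as $\epsilon_n>\epsilon$, compute*

$$
\begin{aligned}
\mathbf f_n&:=\mathbf{RHS}[\theta\epsilon_n],\\
\mathbf y_n&:=\sum_{j=0}^{n-1}\mathbf B_j(\mathbf u_{n-j}-\mathbf u_{n-j-1}),\\
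\mathbf w_n&:=\mathbf u_n+\mathbf P(\mathbf f_n-\mathbf y_n),\\
\mathbf u_{n+1}&:=\mathbf{COARSE}[\mathbf w_n,\,3\epsilon_n/10].
\end{aligned} \tag{4.1}
$$

**(iii)** *Return $\bar{\mathbf u}(\epsilon):=\mathbf u_J$, where $J$ is the first index with $\epsilon_J\le\epsilon$.*

Neither $s$ nor $s^*$ enters the algorithm. For the analysis, we let (4.1) define these vectors for all $n\ge0$, including those beyond the stopping index.

### 4.2 Error analysis

**Proposition 4.1** *For every $\mathbf f\in\ell_2(\nabla)$ and all $n\ge0$,*

$$
\|\mathbf u-\mathbf u_n\|\le\epsilon_n,\qquad \#\mathbf u_n\le\mathcal N(\mathbf u,\epsilon_n/5), \tag{4.2}
$$

*and*

$$
\|\mathbf{Au}_n-\mathbf y_n\|\le3\theta\epsilon_n. \tag{4.3}
$$

**Proof:** For $n=0$, (4.2) holds because $\|\mathbf u\|\le\|\mathbf f\|/c_1\le\epsilon_0$. Suppose that it holds for all indices up to $n$. Then $\|\mathbf u_i-\mathbf u_{i-1}\|\le3\epsilon_i$ for $1\le i\le n$. These increments sum to $\mathbf u_n$, and $\epsilon_{n-j}=2^j\epsilon_n$. Hence, by (3.2),

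$$
\|\mathbf{Au}_n-\mathbf y_n\|
=\Big\|\sum_{j=0}^{n-1}(\mathbf A-\mathbf B_j)(\mathbf u_{n-j}-\mathbf u_{n-j-1})\Big\|
\le3\epsilon_n\sum_{j\ge0}2^j\|\mathbf A-\mathbf B_j\|\le3\theta\epsilon_n,
$$

which is (4.3). From the identity

$$
\mathbf u-\mathbf w_n=(\mathbf I-\mathbf{PA})(\mathbf u-\mathbf u_n)+\mathbf P(\mathbf f-\mathbf f_n)+\mathbf P(\mathbf y_n-\mathbf{Au}_n)
$$

and (3.3), we obtain

$$
\|\mathbf u-\mathbf w_n\|\le\frac{\epsilon_n}{10}+\frac2{c_1}\,4\theta\epsilon_n=\frac{\epsilon_n}5.
$$

Therefore $\|\mathbf u-\mathbf u_{n+1}\|\le\epsilon_n/5+3\epsilon_n/10=\epsilon_{n+1}$. Moreover, every vector within $\epsilon_n/10$ of $\mathbf u$ lies within $3\epsilon_n/10$ of $\mathbf w_n$. Thus (3.1) gives

$$
\#\mathbf u_{n+1}=\mathcal N(\mathbf w_n,3\epsilon_n/10)\le\mathcal N(\mathbf u,\epsilon_n/10)=\mathcal N(\mathbf u,\epsilon_{n+1}/5).
$$

This is (4.2) for $n+1$. □

### 4.3 The main result

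**Theorem 4.2** *Assume* **(A)** *and* **(N1)–(N3)**. *For every $\mathbf f\in\ell_2(\nabla)$ and $\epsilon>0$,* **SOLVE** *terminates, and its output satisfies*

$$
\|\mathbf u-\bar{\mathbf u}(\epsilon)\|\le\epsilon,\qquad\#\bar{\mathbf u}(\epsilon)\le\mathcal N(\mathbf u,\epsilon/10)<\infty. \tag{4.4}
$$

*Suppose in addition that $\mathbf u\in\mathcal A^s$ for some $0<s<s^*$, and put*

$$
K:=\epsilon^{-1/s}\|\mathbf u\|_{\mathcal A^s}^{1/s}.
$$

*Then $\#\bar{\mathbf u}(\epsilon)\le10^{1/s}K$. If $\|\mathbf f\|\le c_1\epsilon$, the algorithm returns $0$ immediately. Otherwise it uses at most $CK$ arithmetic operations and $CK\log(2+K)$ comparisons, with $C$ independent of $\mathbf f$ and $\epsilon$.*

*In particular, these conclusions hold if $\mathbf u\in\ell^w_\tau$ with $1/\tau=s+1/2$, and then $K\lesssim\epsilon^{-1/s}|\mathbf u|_{\ell^w_\tau}^{1/s}$.*

**Proof:** Since $\epsilon_0\ge\epsilon$, we have $\epsilon/2<\epsilon_J\le\epsilon$. So (4.4) follows from (4.2), and the bound $10^{1/s}K$ follows from (2.4). The last assertion follows from (2.5). If $\|\mathbf f\|\le c_1\epsilon$, then $\mathbf{RHS}[c_1\epsilon]=0$ and $J=0$.

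It remains to count the work when $\|\mathbf f\|>c_1\epsilon$. Put

$$
G_n:=(\|\mathbf u\|_{\mathcal A^s}/\epsilon_n)^{1/s}=2^{n/s}G_0.
$$

*The products.* By (4.2) and (2.4), $\#\mathbf u_i\le5^{1/s}G_i$ for all $i$. By (3.2), the number of contributions to $\mathbf y_n$ is at most

$$
\sum_{j=0}^{n-1}\nu_j\,(\#\mathbf u_{n-j}+\#\mathbf u_{n-j-1})\lesssim G_n\sum_{j\ge0}2^{-j/s}\nu_j\lesssim G_n. \tag{4.5}
$$

In particular, $\#\mathbf y_n\lesssim G_n$ for all $n\ge0$.

*The data.* The vectors $\mathbf y_n$ are themselves sparse approximations of $\mathbf f$. Indeed, (4.2) and (4.3) give $\|\mathbf f-\mathbf y_n\|\le(c_2+3\theta)\epsilon_n$. Fix an integer $r\ge0$ with $2^{-r}(c_2+3\theta)\le\theta$. Then $\|\mathbf f-\mathbf y_{n+r}\|\le\theta\epsilon_n$, and so

$$
\#\mathbf f_n=\mathcal N(\mathbf f,\theta\epsilon_n)\le\#\mathbf y_{n+r}\lesssim G_n. \tag{4.6}
$$

Here $\mathbf y_{n+r}$ serves only for comparison and need not be computed. Its bound (4.5) did not use the size of any data vector. Since $c_1\epsilon\ge\theta\epsilon_J$, the vector read in step (i) has at most $\#\mathbf f_J\lesssim G_J$ entries.

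*The total.* By (4.5), (4.6) and Lemma 3.2, all lists formed in the $n$-th pass through (4.1) have length $\lesssim G_n$. Storing each increment when it is first formed, we need in that pass $\lesssim G_n$ arithmetic operations on vector entries and a bounded number of sorts.

Loop control and the search for the next $k_j$ take $\lesssim n+1$ further operations, by Lemma 3.1. These are absorbed as well. Indeed,

$$
\epsilon_0\le2\|\mathbf f\|/c_1\le2(c_2/c_1)\|\mathbf u\|_{\mathcal A^s},
$$

so that $1\lesssim G_0$ and $n+1\lesssim2^{n/s}\lesssim G_n$. Finally,

$$
\sum_{n=0}^JG_n\lesssim G_J\le2^{1/s}K,
$$

which gives both operation counts. □

**Remark 4.3** The bound proved in [3], for the support and for the arithmetic work, is $C\epsilon^{-1/s}\|\mathbf u\|_{\ell^w_\tau}^{1/s}$, as above. (The exponent on the norm is missing in the preprint's statement of Theorem 7.6; compare its (1.3) and (7.27).) That statement expresses the work through the support size $N(\epsilon)$ of the output.

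This form can also be met literally, although there is no practical reason to do so. If $\|\mathbf f\|>c_1\epsilon$, run **SOLVE**$[\epsilon/2]$ and let $W\lesssim K$ count its arithmetic operations and list entries. Take the first $W$ indices in a fixed enumeration of $\nabla$, and replace each zero entry at these indices by $\epsilon/(2W)$. The error is still at most $\epsilon$, and $W\le N(\epsilon)\le2W$. The cost is then $\lesssim N(\epsilon)$ arithmetic operations and $\lesssim N(\epsilon)\log(2+N(\epsilon))$ comparisons.

**Remark 4.4** One may instead assume compressibility of a single known order $s$, in the sense of the class $\mathcal B_s$ of [3], and obtain that same rate. In this case $\mathbf A_k$ has at most $\alpha_k2^k$ entries per row and column, with $\sum_k\alpha_k<\infty$ and $\sum_k2^{sk}a_k\le S$ for a known $S$. Choose an integer $L\ge0$ with $\lceil s\rceil2^{-sL}S\le\theta$, and set $k_j:=L+\lceil j/s\rceil$ and $\nu_j:=\alpha_{k_j}2^{k_j}$. Each value of $k_j$ occurs at most $\lceil s\rceil$ times, and

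$$
2^ja_{k_j}\le2^{-sL}2^{sk_j}a_{k_j},\qquad 2^{-j/s}\nu_j\le2^{L+1}\alpha_{k_j}.
$$

Hence the conclusions of Lemma 3.1, and with them those of Theorem 4.2, hold for this $s$ and all smaller positive rates.

We close by returning to the operator equation.

**Corollary 4.5** *Let $A:H\to H^*$ be an isomorphism and $\{\psi_\lambda\}$ a Riesz basis satisfying (2.3). Suppose that the associated system satisfies* **(A)** *and* **(N1)–(N3)**. *Let $Au=f$, and let $\bar{\mathbf u}$ be the output of* **SOLVE**$[\epsilon/C_\Psi]$. *Then*

$$
\Big\|u-\sum_\lambda\bar u_\lambda\psi_\lambda\Big\|_H\le\epsilon.
$$

*Suppose further that, for some $0<s<s^*$, the best $N$-term error of $u$ in $H$ is at most $M(N+1)^{-s}$ for all $N\ge0$. Put $K:=(M/\epsilon)^{1/s}$. Then $\#\bar{\mathbf u}\le CK$, and the computation takes at most $C(1+K)$ arithmetic operations and $C(1+K)\log(2+K)$ comparisons, with $C$ independent of $f$ and $\epsilon$.*

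**Proof:** By (2.3), $\|\mathbf u\|_{\mathcal A^s}\le M/c_\Psi$. Apply Theorem 4.2 and use (2.3) once more. □

For example, let $H=H^t$ on a domain of dimension $d$, and let $1/\tau=s+1/2$. Whenever the wavelets characterize the Besov space $B^{t+sd}_\tau(L_\tau)$ by the condition $\mathbf u\in\ell_\tau$, the inequality $|\mathbf u|_{\ell^w_\tau}\le\|\mathbf u\|_{\ell_\tau}$ and (2.5) allow us to take for $M$ a constant multiple of the Besov norm of $u$. This is the situation of [3, Corollary 7.7].
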